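# A Sharp Threshold for Discrete Graphical Models Closed under Marginalization and Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The gaussian family is closed under marginalization and conditioning, can have any graph as its conditional independence graph, and has $O(m^2)$ parameters on $m$ variables. This paper determines when such a family exists for categorical data. We consider strictly positive distributions of variables with $q$ levels, and closed families that contain at least one distribution for each graph of maximum degree at most $d$. The size of a family is its algebraic dimension, which is at most the number of parameters of any rational parameterization. If $d\le 2(q-1)$, there is such a family of dimension $O(qm)$. If $d\ge 2q-1$, every such family has dimension at least $2^m-1$ for every $m$. The lower bound holds for arbitrary positive potentials, needs no faithfulness, and extends to the moral graphs of Bayesian networks with in-degree two. The construction also accommodates continuous and count variables. When $q\ge d(d+1)$, a second construction of linear dimension is faithful to the graph.

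## 1. Introduction

Much of the methodology for graphical models rests on one property of the gaussian distribution: its marginals and conditionals are again gaussian. Every conditional independence hypothesis is therefore a hypothesis about one coefficient of a correctly specified regression. The PC algorithm (Kalisch & Bühlmann, 2007) and the $\psi$-learning algorithm (Liang, Song, & Qiu, 2015) use this fact to move freely among conditioning sets.

Xu, Jia, and Liang (2019) carried this strategy over to the moral graphs of Bayesian networks with mixed data. They adopted the pairwise model of Lee and Hastie (2015) and performed their tests within generalized linear models. The regression of a variable on a superset of its Markov blanket is then correctly specified. Other regressions need not be, because pairwise models are not closed under marginalization (Cox & Wermuth, 1994). This raises the question of whether some other family could do for categorical data what the gaussian family does for continuous data.

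The known candidates each give something up. The saturated multinomial model is closed and represents every graph, but its dimension is exponential. Determinantal models (Kulesza & Taskar, 2012) and the Grassmann distributions of Arai (2021) are closed and have quadratic dimension. However, a zero in their parameter matrices generally gives independence only at particular values of the conditioning variables. Loh and Wainwright (2013) obtained a gaussian-like inverse covariance theory by adding higher-order statistics from a triangulation of the graph.

The closest negative results that we know place stronger requirements on the family. Shalizi and Rinaldo (2013) showed that marginal consistency severely restricts exponential families. Chandrasekaran, Srebro, and Harsha (2008) showed, under complexity and graph-theoretic hypotheses, that large treewidth makes inference hard for worst-case potentials. De las Cuevas and Cubitt (2016) showed that certain spin models simulate all others when their parameters can be chosen freely. None of these results excludes a family that supplies just one specially designed distribution for each graph.

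In this paper we answer the question for all families, with size measured by algebraic dimension. A closed family for $q$-level variables and all graphs of degree at most $d$ can have linear dimension if $d\le2(q-1)$, and it must have exponential dimension otherwise. The threshold compares the number of edges with the number of degrees of freedom of the variables. Below it, each edge can be assigned its own degree of freedom at one endpoint. Above it, on graphs of bounded degree and large girth, no choice of potentials avoids a full binary model in the closure.

Section 2 reviews the required notions. Section 3 states the threshold and gives the construction, with the proof of the lower bound placed in the appendix. Section 4 treats Bayesian networks, binary data, and faithfulness. Section 5 discusses the limits of the results.

## 2. A Brief Review of Markov Networks and Algebraic Dimension

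Let $X_1,\ldots,X_p$ be variables, where $X_v$ has $q_v\ge2$ levels. All distributions are strictly positive. The *graph* $G=(V,E)$ of a distribution $P$ joins $u$ and $v$ when $X_u$ and $X_v$ are dependent given all other variables. If $G$ has no triangles or isolated vertices, the Hammersley-Clifford theorem (Lauritzen, 1996) gives

$$P(x)\propto\prod_{uv\in E}K_{uv}(x_u,x_v),\tag{2.1}$$

where each $K_{uv}=K_{vu}^{T}$ is a positive matrix of rank at least two. The *girth* of $G$ is the length of its shortest cycle.

A *minor* of $P$ is obtained by conditioning on the values of some variables and marginalizing some others. A *model* $\mathcal M$ is a collection of distributions. It is *closed* if it contains all minors of its members, with the variables in any order. We write $\dim\mathcal M_m$ for the dimension of the Zariski closure of its members on $m$ variables, maximized over the numbers of levels. If these members are covered by finitely many rational parameterizations with at most $n$ parameters each, then $\dim\mathcal M_m\le n$.

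Fix an integer $D\ge1$. For $S\subset\mathbb C^n$, the *$D$-closure* $\operatorname{cl}S$ is the common zero set of the homogeneous polynomials of degree $D$ that vanish on $S$. It is a Zariski-closed cone contained in the linear span of $S$. For a multilinear map $\Psi$, replacing one argument at a time gives

$$\Psi(\operatorname{cl}S_1,\ldots,\operatorname{cl}S_k)\subset\operatorname{cl}\Psi(S_1,\ldots,S_k).\tag{2.2}$$

We use three classical results.

- **Bézout's bound** (Fulton, 1998). A cone in $\mathbb C^n$ defined by homogeneous polynomials of degree $D$ has at most $D^n$ irreducible components.
- **Rado's theorem** (Rado, 1942; Oxley, 2011). Let $T_a$, $a\in B$, be finitely many nonempty sets in a finite-dimensional vector space. The largest dimension spanned by one vector from each set is $\min_{B'\subset B}\{\dim\operatorname{span}\bigcup_{a\in B'}T_a+|B\setminus B'|\}$.
- **The excluded grid theorem** (Robertson & Seymour, 1986). For each planar graph $H$ of maximum degree three, every graph of sufficiently large treewidth contains a subdivision of $H$. In particular, this holds for every graph of sufficiently large average degree.

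## 3. Closed Models for Sparse Graphs

### 3.1 The Threshold.

Say that a model *represents* a graph if some member has exactly that graph.

**Theorem 1.** *Let $q\ge2$. Consider closed models of strictly positive distributions of $q$-level variables that represent every graph of maximum degree at most $d$.*

*i. If $d\le2(q-1)$, there is such a model with $\dim\mathcal M_m=O(qm)$.*

*ii. If $d\ge2q-1$, every such model has $\dim\mathcal M_m\ge2^m-1$ for every $m$.*

The value $2^m-1$ is best possible. It is attained by taking all positive binary distributions and splitting one level of each variable uniformly at random into $q-1$ levels. Theorem 1 follows from theorems 2 and 3, which allow the variables to be of different types.

### 3.2 The Construction.

Let $\mu$ be a probability measure whose sample space is divided into cells $0,\ldots,k$ with probabilities $p_0,\ldots,p_k>0$. Define the Helmert scores

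$$\chi_j=\frac{1\{\text{cell}=j\}}{p_j}-\frac{1\{\text{cell}<j\}}{p_0+\cdots+p_{j-1}},\qquad j=1,\ldots,k,$$

and the bit $\sigma=1\{\text{cell}=k\}$. Each $\chi_i$ has mean zero, and $\chi_j$ is constant on the support of $\chi_i$ when $j>i$. Hence every nonempty product of distinct scores has mean zero. For the same reason, for any constants $c_j$,

$$E\Big[\prod_{j<k}(1+c_j\chi_j)\,\Big|\,\sigma\Big]=1.\tag{3.1}$$

Suppose that $G$ has an orientation in which each $v$ has at most $k_v$ incoming edges, where $1\le k_v\le k$. Give $v$ a measure $\mu_v$ with $k_v+1$ cells, and give its incoming edges distinct indices $j(e)\le k_v$. Consider the following density with respect to $\prod_v\mu_v$, whose edge factors are of the type introduced by Sarmanov (1966):

$$f(x)\propto\prod_{e=(u\to v)}\big\{1+\theta_e\,\sigma_u(x_u)\,\chi_{v,j(e)}(x_v)\big\}.\tag{3.2}$$

A gaussian or Poisson measure can be divided into any number of cells. A categorical variable allows $k_v=q_v-1$.

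**Theorem 2.** *For sufficiently small nonzero $\theta_e$, density 3.2 is positive and has graph $G$. Fix $k$ and the measures of $m$ retained variables. The minors on these variables, over all such graphs and parameters, are covered by finitely many rational parameterizations with $O(km)$ parameters.*

*Proof.* Each edge factor has rank two and is the only factor involving both of its endpoints, so the graph is $G$.

Call an edge $u\to v$ *principal* if its index is $k_v$. Its factor depends only on $\sigma_u$ and $\sigma_v$. Each vertex has at most one incoming principal edge, so each component of the graph of principal edges has at most one cycle.

To compute a minor, first integrate each marginalized $x_v$ with its bit held fixed. By equation 3.1, the nonprincipal edges entering $v$ disappear. Edges entering a conditioned variable become functions of at most one bit. What remains is a binary pairwise model on principal edges, together with at most $k-1$ further factors for each retained variable.

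Mark the bits of the retained variables and the other bits that occur in these further factors. At most $km$ bits are marked. Repeatedly sum out an unmarked bit with at most two neighbors, merging parallel edges. The model stays pairwise, and each component still has at most one cycle. At the end, every unmarked bit has degree at least three and every leaf is marked. In such a graph, vertices of degree at least three are no more numerous than leaves. Thus at most $2km$ bits and $2km$ edges remain. There are finitely many resulting structures, each with $O(km)$ parameters. □

By Hakimi (1965), an orientation with in-degrees at most $q_v-1$ exists exactly when no vertex set $W$ spans more than $\sum_{v\in W}(q_v-1)$ edges. The next result shows that this count is the right one.

### 3.3 The Lower Bound.

We impose the following conditions on a distribution $P$ of $p$ categorical variables and on its graph:

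A. *Boundedness:* Every variable has at most $q$ levels and at most $d$ neighbors.

B. *Girth:* The girth is at least $g$.

C. *Excess of edges:* $|E|\ge\sum_v(q_v-1)+\varepsilon p$.

**Theorem 3.** *For all positive integers $q,d,m,D$ and all $\varepsilon>0$, there is a $g$ with the following property. If a strictly positive $P$ satisfies conditions A to C, then there are $m$ variables such that the $D$-closure of the minors of $P$ on these variables contains a linear space of dimension $2^m$.*

*Consequently, suppose that a closed model contains distributions of arbitrarily large girth satisfying conditions A and C for fixed $q,d,\varepsilon$. Then $\dim\mathcal M_m\ge2^m-1$ for every $m$.*

The first assertion is proved in the appendix. For the second, fix $m$ and consider the finitely many ways of assigning at most $q$ levels to $m$ variables. For each, take the Zariski closure of the cone over the corresponding members of $\mathcal M$. Choose $D$ so that all these cones are defined by polynomials of degree $D$. One of them then has dimension at least $2^m$, and normalization removes one dimension.

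*Proof of theorem 1.* A graph of maximum degree $d$ has an orientation with in-degrees at most $\lceil d/2\rceil$. For part i, take all minors of densities 3.2 with $\mu_v$ uniform on $q$ levels. For part ii, there are $(2q-1)$-regular graphs of arbitrarily large girth (Erdős & Sachs, 1963), and they satisfy condition C with $\varepsilon=1/2$. □

## 4. Further Results

### 4.1 Bayesian Networks and Mixed Data.

Given a graph $G$, form a directed acyclic graph with a source for each vertex and a sink for each edge. The parents of a sink are the two endpoints of its edge.

**Corollary 1.** *Suppose that a closed model of $q$-level variables contains, for $(2q-1)$-regular graphs $G$ of arbitrarily large girth, a positive Bayesian network on this directed graph whose graph is its moral graph. Then $\dim\mathcal M_m\ge2^m-1$ for every $m$.*

*Proof.* The two parents of a sink are adjacent in the graph of the distribution. Hence some value of the sink has a conditional probability of rank at least two as a matrix in the parents. Conditioning every sink on such a value gives a distribution with graph $G$, and theorem 3 applies. □

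Theorem 3 also applies to the mixed model of Lee and Hastie (2015) when the categorical variables induce a subgraph satisfying conditions A to C. Conditioning on the gaussian variables leaves a pairwise distribution with that subgraph.

### 4.2 Binary Data.

For binary variables, the girth condition can be weakened considerably.

**Theorem 4.** *If a closed model of positive binary distributions represents triangle-free graphs of bounded degree and unbounded treewidth, such as the square grids, then $\dim\mathcal M_m=2^m-1$ for every $m$.*

*Proof.* A graph of bounded degree and large treewidth contains a large subdivided wall, or the line graph of one, as an induced subgraph (Korhonen, 2023, corollary 1). The second case has triangles. A large wall contains an induced subdivision of any fixed planar graph of maximum degree three, and hence of the graph $H$ in lemma 1 of the appendix. Condition on the variables outside it and marginalize the subdividing variables. Products of positive invertible matrices are positive and invertible, so lemma 1 applies for every $D$. □

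In particular, determinantal and Grassmann distributions cannot represent large grids.

### 4.3 Faithful Models.

Density 3.2 is usually not faithful: variables that are not separated in $G$ may still be conditionally independent. With more levels, this can be repaired. The mechanism resembles the Fibonacci gates of Cai, Lu, and Xia (2008).

**Theorem 5.** *If $q\ge d(d+1)$, there is a closed model of $q$-level variables with $\dim\mathcal M_m\le dm$ that contains a faithful distribution for every graph of maximum degree at most $d$.*

*Proof.* For a vertex of degree $k\ge1$, divide the levels into cells $(s,j)$, where $1\le s\le k$ and $0\le j\le k$. Choose small $\lambda_s$ such that $\sum_s\lambda_s s^i$ vanishes for $1\le i<k$ but not for $i=k$. Subtract mass $\lambda_s$ from cell $(s,0)$ of the uniform measure. Within each group $s$, take the Helmert scores of the resulting positive measure, rescaled to equal $s$ on cell $(s,0)$.

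Under the uniform measure, a product of $i\ge1$ distinct scores now has mean $\sum_s\lambda_ss^i$. Thus only the product of all $k$ scores has nonzero mean. Every nonempty product is nonconstant, because it is positive on cell $(1,0)$ and negative on cell $(1,j)$, where $j$ is its least index.

Let the model consist of the positive distributions proportional to

$$\prod_{C}\Big\{1+\gamma_C\prod_{(v,j)\in C}\chi_{v,j}(x_v)\Big\},$$

where $C$ runs over the blocks of a partition of the pairs (variable, score index). Conditioning on $v$ removes its pairs from the blocks. When $v$ is marginalized, only the terms using none or all of its scores survive. The blocks meeting $v$ therefore merge, and their coefficients multiply, with a fixed nonzero factor. So the model is closed and has at most $dm$ parameters.

Given $G$, use one block for each edge, with a small coefficient $\theta_e$. Let $u$ and $v$ be connected in $G-S$. Condition each variable of $S$ on a level in cell $(1,0)$, and marginalize everything else except $u$ and $v$. The coefficients of the resulting blocks are nonzero multiples of monomials in disjoint sets of the $\theta_e$. Some block meets both $u$ and $v$, and its factor is $1+\gamma f(x_u)f'(x_v)$ with $f,f'$ nonconstant. This factor has a cross-ratio that is nonconstant in $\gamma$. Hence independence of $X_u$ and $X_v$ given $X_S$ forces a nontrivial polynomial equation in $\theta$. Almost every small $\theta$ avoids all of these finitely many equations. □

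## 5. Discussion

We have located the exact degree at which closed models of $q$-level variables pass from linear to exponential dimension. Beyond it, the failure of pairwise models to be closed cannot be repaired by any rationally parameterized family with polynomially many parameters.

Three limitations should be kept in mind. First, the lower bound concerns exact closure and algebraic dimension. It does not bound the number of parameters of a transcendental family, and it does not exclude good approximations. Second, some condition like B is needed, since products of blocks of $d+1$ variables form a closed model of linear dimension. The girth required by our proof is very large. Third, the two constructions show what is possible, but their dependence structure is special, and we do not claim that they fit data well.

For faithful representation of all graphs of degree at most $d$ in polynomial dimension, the least number of levels lies between $d/2+1$ and $d(d+1)$. Its exact order remains open.

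## Appendix: Proof of the Lower Bound

Fix $q,d,m,D,\varepsilon$. Conditioning on a vertex of degree at most one preserves conditions A to C, so we assume that the minimum degree is at least two. We take $g\ge4$, so equation 2.1 holds. Products and ratios of vectors are entrywise.

The proof has three stages. Lemma 1 settles one fixed binary network. Lemmas 2 to 6 show that, after passing to $D$-closures, $P$ contains a binary network with more edges than vertices. Lemma 7 finds the fixed network inside it.

Lemma 1 begins with a standard universality argument (compare De las Cuevas & Cubitt, 2016).

**Lemma 1.** *There is a planar graph $H$ of maximum degree three, with $m$ terminal vertices, that has the following property. For every binary distribution of the form 2.1 on $H$ with invertible edge matrices, the $D$-closure of its minors on the terminals is $\mathbb C^{2^m}$.*

*Proof.* We first allow arbitrary complex edge matrices. By Möbius inversion, a nowhere-zero function on $\{0,1\}^m$ is a constant times a product, over nonempty sets $S$, of factors

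$$1+c_S\prod_{i\in S}x_i=\sum_{y\in\{0,1\}}c_S^{\,y}\prod_{i\in S}1\{y\le x_i\}.$$

It is therefore obtained by summing out the nonterminals of a pairwise network on a fixed graph.

Draw this graph in the plane, and subdivide so that all crossing edges carry identity matrices. At a crossing, place bits $a,b,a',b'$ in cyclic order around a central bit $c$. Require $a+b+c$, $b+a'+c$, and $a'+b'+c$ to be even, which forces $a'=a$ and $b'=b$. Each requirement is a star, since $1\{a+b+c\text{ even}\}=\frac12\sum_y(-1)^{ya+yb+yc}$, and the three stars can be drawn without crossings. Split vertices of degree greater than three using identity matrices. This gives a planar graph $H_0$ whose terminal tensors are dense in $\mathbb C^{2^m}$.

Form $H$ by subdividing each edge of $H_0$ three times and attaching a path of $D+1$ further vertices to each subdividing vertex. Conditioning at depth $\ell$ on an attached path multiplies the weight at its root by a column of a positive invertible matrix $M_\ell$. The columns of $M_{\ell+1}$ are strictly positive combinations of those of $M_\ell$. Hence the smaller ratio of column entries increases strictly with $\ell$. We obtain $D+1$ nonproportional vectors, and their $D$-closure is $\mathbb C^2$.

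By equation 2.2, each edge of $H_0$ may therefore be given the matrix $A_0\Delta_1A_1\Delta_2A_2\Delta_3A_3$. Here the $A_i$ are fixed, positive, and invertible, and the $\Delta_i$ are arbitrary diagonal matrices. The cross-ratio of $A_1\Delta_2A_2$ equals one at $\Delta_2=\operatorname{diag}(1,0)$ but not at $\Delta_2=I$, so it is nonconstant. Since $\Delta_1$ and $\Delta_3$ rescale rows and columns, these products are dense among all $2\times2$ matrices. □

We now return to $P$. Call a directed edge $a=(u\to v)$ a *leg* of $v$. Take the tree of nonbacktracking walks that start at $v$ with the step to $u$, and cut every branch at some depth between $\ell$ and $\ell'$. Fix the values at the leaves, multiply the edge matrices, and sum over the interior vertices. The result is a positive function of $x_v$, called a *message*.

Let $S_a[\ell,\ell']$ be the set of these messages. Put $S_a[\ell]=S_a[\ell,\ell]$, and let $U_a[\ell]$ be its real span. The following facts are immediate:

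M1: Every member of $S_a[\ell+1]$ is a strictly positive combination of all members of $S_a[\ell]$. Also, $S_a[\ell,\ell']\subset U_a[\ell]$, and $U_a[1]$ is the column space of $K_{vu}$.

M2: If $h_b\in S_b[\ell,\ell']$ for all legs $b\ne(v\to u)$ of $u$, then $K_{vu}\prod_bh_b\in S_a[\ell+1,\ell'+1]$. If $h_b\in U_b[\ell]$, this vector lies in $U_a[\ell+1]$.

**Lemma 2.** *There are $L=L(q,d,D,\varepsilon)$ and depths $\ell_0\ge1$ and $\ell_0+D^q\le\ell_1<L$ such that, for all but $\varepsilon p/2$ edges, both directions $a$ satisfy*

$$U_a[\ell_0]=U_a[\ell_1+1],\qquad\operatorname{cl}S_a[\ell_0,\ell_1]=\operatorname{cl}S_a[\ell_0,\ell_1+1].$$

*Proof.* Let $n=\lceil4dq^D/\varepsilon\rceil$. There are at most $dp$ legs, and each $U_a[\ell]$ shrinks fewer than $q$ times. Among $n$ consecutive intervals of length $D^q+n$, one therefore contains a change for at most $\varepsilon p/4$ legs. Let $\ell_0$ be its start.

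The space of polynomials of degree $D$ vanishing on $S_a[\ell_0,\ell]$ shrinks at most $q^D$ times. Among the $n$ values of $\ell_1$ starting from $\ell_0+D^q$, one gives a change at the next step for at most $\varepsilon p/4$ legs. Take $L=1+n(D^q+n)$. □

Call these edges and their legs *stable*, and write $U_a$ and $Z_a$ for the two common values. For every leg, stable or not, fix a reference message $\omega_a\in S_a[\ell_1]$. Let $\pi_v$ be the product of the reference messages at $v$.

For a stable leg $a$ of $v$, let $Z_a^\circ$ be the part of $Z_a$ with no zero coordinates. Consider the integer vectors $\nu$ for which $h^\nu=\prod_xh_x^{\nu_x}$ takes finitely many values on $Z_a^\circ$. Let $\Lambda_a\subset\mathbb R^{q_v}$ be their orthogonal complement. It is a rational subspace, and it contains the constants because $Z_a$ is a cone.

For a set $B$ of stable legs of $v$, let $\Lambda_B$ be the sum of the $\Lambda_a$, $a\in B$, and the constants. Each level $x$ defines an evaluation functional $n_x$ on $\Lambda_B$. Let $Q_B$ be the convex hull of the $n_x$. Its dimension is $\dim\Lambda_B-1$, and its affine functions are the elements of $\Lambda_B$. Levels with the same $n_x$ form a *class*.

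**Lemma 3.**

*i. The logarithmic tangent vectors $(dh_x/h_x)_x$ at smooth points of the components of $Z_a^\circ$ span $\Lambda_a\otimes\mathbb C$.*

*ii. Every $n_x$ is a vertex of $Q_B$. For $a\in B$ and $h\in U_a$, the ratio $h/\omega_a$ is constant on classes.*

*Proof.* Part i is a standard residue argument (compare Ax, 1971). Suppose that $\sum_xc_x\,dh_x/h_x$ vanishes on a component. Taking residues on a normal projective model shows that $c$ is orthogonal to the integer vector $(\operatorname{ord}h_x)_x$ of every prime divisor. So $c$ is a linear combination of integer vectors $\nu$ with the same property. Each such $h^\nu$ has no zeros or poles and is constant on the component. Conversely, a constant monomial gives such a relation. Intersecting over the components proves the claim.

For part ii, suppose that $n_x=\sum_{y\in Y}t_yn_y$, where $t_y>0$ and $\sum t_y=1$. Fix $a\in B$. The function $\psi(h)=\prod_yh_y^{t_y}/h_x$ has its exponent vector in $\Lambda_a^\perp$. It is therefore constant on the positive points of each component of $Z_a^\circ$. By Bézout's bound, it takes at most $D^q$ values on $S_a[\ell_0,\ell_1]$.

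Let $c_\ell$ be its minimum on $S_a[\ell]$. By M1, any $h\in S_a[\ell+1]$ equals $\sum_j\alpha_jh^{(j)}$, where $h^{(j)}$ runs over $S_a[\ell]$ and all $\alpha_j>0$. Hölder's inequality gives

$$\prod_yh_y^{t_y}\ \ge\ \sum_j\alpha_j\prod_y\big(h_y^{(j)}\big)^{t_y}\ \ge\ c_\ell h_x .$$

Thus $c_\ell$ is nondecreasing, and $c_{\ell+1}=c_\ell$ for some $\ell_0\le\ell<\ell_1$. Equality in both inequalities forces every ratio $h_y/h_x$, $y\in Y$, to be constant on $S_a[\ell]$. This set spans $U_a$, so the ratios are constant on $Z_a^\circ$.

Since this holds for all $a\in B$, we get $n_y=n_x$ for all $y\in Y$, so $n_x$ is a vertex. Taking $Y=\{y\}$ with $n_y=n_x$ gives the second assertion. □

Define

$$r(B)=\min_{B'\subset B}\{\dim\Lambda_{B'}-1+|B\setminus B'|\}.$$

Apply Rado's theorem to the logarithmic tangent vectors, modulo constants. It shows that $r$ is monotone. For nonempty $B$, it also shows that there are components $C_a$ of $Z_a^\circ$ with

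$$\dim\prod_{a\in B}C_a\ \ge\ r(B)+1,\tag{A.1}$$

where the product is entrywise. Indeed, in logarithmic coordinates the differential of multiplication is addition.

The next lemma is where condition C enters.

**Lemma 4.** *There is a set $E'$ of stable edges with the following properties. Let $B_v$ be the legs of $v$ on $E'$, and let $Q_v=Q_{B_v}$. Then $\dim U_a\ge2$ and $r(B_v\setminus\{a\})=\dim Q_v$ for all $a\in B_v$, and*

$$|E'|-\sum_v\dim Q_v\ \ge\ \varepsilon p/2 .$$

*Proof.* Call an edge *dead* if one of its directions has $\dim U_a[\ell_0]=1$. Let $t$ be the first depth at which either direction has dimension one. Then $2\le t\le\ell_0$, since the edge matrix has rank at least two. Choose such a direction $v\to w$, and charge the edge to $v$.

For the opposite leg $b=(w\to v)$, we have $\dim U_b[t-1]\ge2$. So there is $f_b\ne0$ with $f_b\omega_b\in U_b[t-1]$ and $\sum_x\pi_v(x)f_b(x)=0$. By M1, $f_b\omega_b=K_{vw}\xi$ for some $\xi$.

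Let $z=\prod_{a\ne b}h_a$, where $a$ runs over legs of $v$ and $h_a\in U_a[t-1]$. By M2, $K_{wv}z$ is a multiple $cK_{wv}(\pi_v/\omega_b)$. Therefore

$$\langle f_b\omega_b,z\rangle=\langle\xi,K_{wv}z\rangle=c\,\langle f_b\omega_b,\pi_v/\omega_b\rangle=0 .$$

Thus $f_b$ is orthogonal to $\prod_{a\ne b}(h_a/\omega_a)$ in the inner product with weights $\pi_v$.

Let $\delta_v$ be the number of edges charged to $v$. Their functions $f_b$ are mutually orthogonal: for any two, apply the last statement to the one with smaller $t$. They are also orthogonal to all products $\prod(h_a/\omega_a)$ taken over legs of edges that are not dead, with $h_a\in U_a[\ell_0]$. These products therefore span a space of dimension at most $q_v-\delta_v$.

Start with $E'$ equal to the set of stable edges that are not dead. By equation A.1, $r(B_v)\le q_v-1-\delta_v$. Condition C and lemma 2 give

$$|E'|-\sum_vr(B_v)\ \ge\ |E|-\frac{\varepsilon p}2-\sum_v\delta_v-\sum_v(q_v-1-\delta_v)\ \ge\ \frac{\varepsilon p}2 .$$

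Whenever $r(B_v\setminus\{a\})<r(B_v)$, delete the edge of $a$. This does not decrease the left side. When no deletion is possible, the minimum defining $r(B_v)$ is attained at $B'=B_v$, since any leg outside a minimizer could be deleted. Hence $r(B_v\setminus\{a\})=r(B_v)=\dim Q_v$. □

From now on, classes at $v$ refer to $B_v$, and we identify a face of $Q_v$ with its set of classes. Write $\pi_v(A)=\sum_{x\in A}\pi_v(x)$. For an edge $e=uv$, write $\pi_u^e=\pi_u/\omega_{v\to u}$.

**Lemma 5.** *For each $e=uv\in E'$, there is a positive matrix $\lambda_{uv}=\lambda_{vu}^T$ of rank at least two, indexed by classes, such that*

$$K_{vu}(\pi_u^e1_A)=\pi_u(A)\,\omega_{u\to v}\,\lambda_{uv}(A,\cdot).\tag{A.2}$$

*For an edge $\{A,A'\}$ of the polytope $Q_u$, define the contrast $\tau=\lambda_{uv}(A,\cdot)/\lambda_{uv}(A',\cdot)$. Then*

$$\omega_{u\to v}\,\lambda_{uv}(A',\cdot)\,(\alpha+\beta\tau)\in Z_{u\to v}\quad\text{for all }\alpha,\beta,\tag{A.3}$$

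*and the indicator of every level set of $\tau$ is an affine function on $Q_v$.*

*Proof.* By lemmas 3 and 4, $\dim Q_u\ge1$. Let $\mathbb T=\exp(\Lambda_{B_u}\otimes\mathbb C)$, an algebraic torus of dimension $\dim Q_u+1$. Every component of $Z_a^\circ$, $a\in B_u$, lies in a coset of $\mathbb T$. By lemma 4 and equation A.1, a product of components for the legs in $B_u\setminus\{v\to u\}$ is dense in a coset $y\mathbb T$. By lemma 3, $y$ is the product of the reference messages of these legs and a nowhere-zero class function.

Choose an affine $f\ge0$ on $Q_u$ that vanishes exactly on the edge $\{A,A'\}$. Letting $s\to\infty$ in $\exp(f'-sf)$, with $f'\in\Lambda_{B_u}\otimes\mathbb C$, shows that the closure of $\mathbb T$ contains every $\alpha1_A+\beta1_{A'}$. Use reference messages on the legs outside $B_u$. Then M2, equation 2.2, and stability give

$$K_{vu}\{\pi_u^e(\alpha1_A+\beta1_{A'})\}\in Z_{u\to v}.$$

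In particular, $K_{vu}(\pi_u^e1_A)$ lies in $U_{u\to v}$, so it is $\omega_{u\to v}$ times a class function. Equations A.2 and A.3 follow on setting

$$\lambda_{uv}(A,A'')=\frac{\langle\pi_u^e1_A,\ K_{uv}(\pi_v^e1_{A''})\rangle}{\pi_u(A)\,\pi_v(A'')}.$$

For the rank, write $h\in U_{v\to u}$ as $K_{uv}\xi$ and pair equation A.2 with $\xi$. This shows that the class function $h/\omega_{v\to u}$ lies in the column space of $\lambda_{uv}$. These functions form a space of dimension at least two.

Finally, let $\nu$ be an integer vector in $\Lambda_{u\to v}^\perp$. The family in equation A.3 is irreducible, so $\prod_x(\alpha+\beta\tau(x))^{\nu_x}$ is constant where it is defined. By unique factorization, $\nu$ sums to zero over each level set of $\tau$. The indicators of these sets therefore lie in $\Lambda_{u\to v}\subset\Lambda_{B_v}$. □

We next split the vertices until each is effectively binary. The procedure maintains a graph $\Gamma$ whose nodes are copies of vertices and whose edges are distinct edges of $E'$. A copy $t$ of $v$ carries a face $F_t$ of $Q_v$ and a set $J_t\subset B_v$.

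The *contrasts* of an edge $st$ at $t$ are those arising from polytope edges of $F_s$, restricted to $F_t$. Let $\mathcal A_t$ be the space spanned by the constants and the level-set indicators of all contrasts at $t$. Put $\rho_t=\dim\mathcal A_t-1$.

An edge $st$ is *active* on $F\subset F_t$ if its matrix $\lambda$ has rank at least two on $F_s\times F$. Since the graph of a polytope is connected, this means that one of its contrasts is nonconstant on $F$. A set $Y\subset F_t$ is *removable* if it is the set where a nonconstant contrast attains its maximum, or its minimum. We say that this contrast *defines* $Y$.

**Algorithm 1: Splitting Algorithm**

a. Start with $\Gamma=(V,E')$, $F_v=Q_v$, and $J_v=\emptyset$.

b. While some node $t$ has $\rho_t\ge2$, choose a minimal removable $Y$ such that some edge at $t$ is active on $F_t\setminus Y$.

  - i. If all edges at $t$ are active on $F_t\setminus Y$, choose an edge $b$ with a contrast defining $Y$. Delete $b$ from $\Gamma$, add its leg to $J_t$, and replace $F_t$ by $F_t\setminus Y$.
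  - ii. Otherwise, choose an inactive edge $b$ with a contrast defining $Y$, and replace $t$ by two copies. The first receives the active edges, the face $F_t\setminus Y$, and the set $J_t$ with the leg of $b$ added. The second receives the inactive edges and keeps $F_t$ and $J_t$.

c. Delete isolated nodes.

**Lemma 6.** *Algorithm 1 is well defined and terminates. Its output has the following properties:*

*i. Each vertex has at most $d$ copies, and $|E(\Gamma)|-|V(\Gamma)|\ge\varepsilon p/2$.*

*ii. The legs in $J_t$ do not belong to edges of $\Gamma$ at $t$. There are real vectors $z_a\in Z_a$, $a\in J_t$, such that $c_t=\prod_{a\in J_t}(z_a/\omega_a)$ is a class function, positive on $F_t$ and zero elsewhere.*

*iii. There are surjections $\sigma_t:F_t\to\{0,1\}$ such that, on $F_s\times F_t$, the matrix of every edge $st$ has the form $\phi(A)\,\phi'(A')\,\kappa(\sigma_s(A),\sigma_t(A'))$. Here $\phi$ and $\phi'$ are positive, and $\kappa$ is a positive invertible $2\times2$ matrix.*

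*Proof.* Throughout, every edge at $t$ is active on $F_t$. This holds initially by lemma 5 and is preserved by both steps.

We first check that the choices are possible. Take a nonconstant contrast with maximum set $Y_1$ and minimum set $Y_2$. If no edge were active on either complement, then $Y_1$ and $Y_2$ would partition $F_t$, and all contrasts would be constant on each. This would give $\rho_t=1$. So $Y$ exists.

In step b.ii, any inactive edge has a contrast that is nonconstant on $F_t$ but constant on $F_t\setminus Y$. Its maximum set or its minimum set is contained in $Y$, and by minimality it equals $Y$. So $b$ exists.

By lemma 5, $1_Y$ is affine on $F_t$, so $F_t\setminus Y$ is a face. Let $\tau$ define $Y$, with value $c$ there. In equation A.3, take $\alpha+\beta\tau=\pm(\tau-c)$. With the correct sign, this gives a vector $z_b$ that vanishes on $Y$ and is positive on $F_t\setminus Y$. Property ii follows by induction.

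Each step deletes an edge or replaces a node by two nonisolated nodes, so the algorithm terminates. The surviving copies of a vertex have disjoint nonempty edge sets, so there are at most $d$ of them.

Consider $\Phi=|E(\Gamma)|-\sum_t\rho_t$. Initially $\rho_v\le\dim Q_v$ by lemma 5, so $\Phi\ge\varepsilon p/2$ by lemma 4. A step at $t$ can only remove contrasts at other nodes. Let the restriction of $\mathcal A_t$ to $F_t\setminus Y$ have dimension $\rho'+1$. Since $1_Y$ restricts to zero, $\rho'\le\rho_t-1$. In step b.i, this decrease pays for the deleted edge.

In step b.ii, the first copy has $\rho\le\rho'$. The space of the second copy consists of elements of $\mathcal A_t$ that are constant on $F_t\setminus Y$, so that copy has $\rho\le\rho_t-\rho'$. Hence $\Phi$ never decreases. At the end, every nonisolated node has $\rho_t=1$, which proves property i.

When $\rho_t=1$, all contrasts at $t$ are constant on the two parts of one partition of $F_t$. The columns of each incident matrix are then proportional within each part. Applying this at both ends of an edge gives the form in property iii, and $\kappa$ is invertible because the edge is active. □

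Let $H'$ be obtained from the graph $H$ of lemma 1 by replacing each edge with a path of $L$ edges. The next proof combines the contraction of trees in graphs of large girth (Thomassen, 1983) with a random selection.

**Lemma 7.** *If $g$ is sufficiently large in terms of $q,d,m,D,\varepsilon$, then $\Gamma$ contains a subdivision $T$ of $H'$ that projects injectively into $G$. Moreover, every nonbacktracking walk in $G$ of length at most $2L$ between vertices of $T$ lies in $T$.*

*Proof.* By lemma 6, $|E(\Gamma)|\ge(1+\eta)|V(\Gamma)|$ with $\eta=\varepsilon/(2d)$. Pass to a minimal nonempty subgraph with this property. Its minimum degree is at least two. It has no path of $j=\lceil1/\eta\rceil$ nodes of degree two, since deleting these would remove at most $j+1\le(1+\eta)j$ edges. Distinct edges of $\Gamma$ project to distinct edges of $G$, so paths project to nonbacktracking walks and the girth is at least $g$.

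Let $R$ be a large integer, and take $g=8R+2L+2$. Choose a maximal set of centers at pairwise distance greater than $2R$. Assign each node to its nearest center, breaking ties by a fixed order of the centers. The resulting cells are induced trees of radius at most $2R$, and each contains the ball of radius $R$ about its center. Two cells are joined by at most one edge.

The number of edges leaving a cell is $2+\sum(\deg-2)$, summed over its nodes. The ball contains at least $\Delta=2^{\lfloor R/j\rfloor-1}$ nodes of degree at least three. So the graph of cells has minimum degree at least $\Delta$.

Each edge between cells lies on a path of at most $4R+2$ nodes joining the two centers. Call any other cell a *rival* of this edge if it has a node whose projection is within distance $2L$ of the projection of the path. There are at most $M=(4R+2)d^{2L+2}$ rivals.

Select each cell independently with probability $\alpha=1/(2M)$. Keep an edge if both its cells are selected and none of its rivals is. Each edge is kept with probability at least $\alpha^2/2$. With $n$ cells, we expect $\alpha n$ selected cells and at least $\alpha^2\Delta n/4$ kept edges. Some outcome therefore has average degree at least $\alpha\Delta/4$, which tends to infinity with $R$. By the excluded grid theorem, for large $R$ the kept edges contain a subdivision of $H'$.

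In each cell of this subdivision, take the minimal subtree joining the ends of its chosen edges. These subtrees and the chosen edges form a subdivision $T$ of $H'$ in $\Gamma$.

Suppose that $s,t\in T$ have projections joined by a nonbacktracking walk of length at most $2L$, possibly zero. The node $s$ lies on the center-to-center path of a chosen edge. No rival of that edge is selected, so $t$ lies in one of its two cells. Thus $T$ has a path from $s$ to $t$ of length at most $8R+1$. By the girth condition, the projection of this path is the given walk. Both assertions follow. □

*Proof of theorem 3.* Identify $T$ with its projection. Call the legs of its vertices that do not lie on $T$ *side legs*. By lemma 7, the trees of depth at most $L$ on the side legs are disjoint from each other and from $T$, apart from their roots. By conditioning at their leaves, we can give the side legs any messages $h_a\in S_a[\ell_0,\ell_1]$ simultaneously. The conditional law on $T$ is then proportional to

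$$\prod_{uv\in T}K_{uv}(x_u,x_v)\prod_{a\text{ side}}h_a.\tag{A.4}$$

Further conditioning and marginalization are linear operations on this tensor. By equation 2.2, their results on the $m$ terminals remain in the $D$-closure of the minors of $P$ if some $h_a$ are replaced by elements of $Z_a$. At each node $t$, we take $h_a=z_a$ for $a\in J_t$ and $h_a=\omega_a$ for the other side legs. This is permitted by lemma 6.ii.

Call the vertices of $T$ that correspond to vertices of $H$ *marked*. Consider a path of $T$ between consecutive marked vertices $u$ and $v$. Let $M$ be the matrix obtained from expression A.4 by summing over its interior. All side vectors lie in $U_a[\ell_0]$, and the path has at least $\ell_0$ edges. Repeated use of M1 and M2 shows that the columns of $M$ lie in $U_a$ and its rows lie in $U_{a'}$, where $a$ and $a'$ are the legs of $u$ and $v$ on the path. By lemma 3,

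$$M(x,x')=\omega_a(x)\,\omega_{a'}(x')\,\Theta([x],[x']),$$

where brackets denote classes.

To find $\Theta$, feed the vector $\pi_u^e1_A$ into the first edge $e$ and apply equation A.2 at each step. If the interior vertices are $w_1,\ldots,w_k$, this gives

$$\Theta=\lambda_{uw_1}\operatorname{diag}\big(c_{w_1}(A)\pi_{w_1}(A)\big)\,\lambda_{w_1w_2}\cdots\operatorname{diag}\big(c_{w_k}(A)\pi_{w_k}(A)\big)\,\lambda_{w_kv}.$$

Each $c_w$ is positive on $F_w$ and zero elsewhere. Hence $\Theta$, restricted to $F_u\times F_v$, again has the form in lemma 6.iii. Its $2\times2$ matrix is a product of positive invertible matrices and positive diagonal matrices.

The tensor on the marked vertices is the product of the matrices $\Theta$ and the vectors $\pi_vc_v$. It is therefore proportional to

$$\sum_{\sigma}P_0(\sigma)\prod_v\iota_v(x_v\mid\sigma_v).$$

Here $P_0$ is a positive binary distribution of the form 2.1 on $H$ with invertible edge matrices. For each $v$, the vectors $\iota_v(\cdot\mid0)$ and $\iota_v(\cdot\mid1)$ are probability vectors with disjoint supports.

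Marginalizing $x_v$ marginalizes $\sigma_v$, and fixing $x_v$ in one of the two supports conditions on $\sigma_v$. Let $\iota$ be the tensor product of the maps $\iota_v$ over the terminals. Then $\iota$ sends every minor of $P_0$ on the terminals into the $D$-closure of the minors of $P$. By lemma 1 and equation 2.2, this closure contains $\iota(\mathbb C^{2^m})$. Since $\iota$ is injective, this is a linear space of dimension $2^m$. □
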